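\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{url}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\SCV}{\mathrm{SCV}}
\newcommand{\IDI}{\mathrm{IDI}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\RAP}{\mathrm{RAP}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
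\newcommand{\dd}{\mathrm{d}}
\newcommand{\bfalp}{\bm{\alpha}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{Near-Quartic Concentration for Rational Arrival Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arrival process that imitates a periodic schedule drifts away from it at a rate given by its index of dispersion. At order $n$, the least index is $1/n$ for Markovian arrival processes and $\Theta(n^{-2})$ for matrix-exponential renewal processes. We construct explicit stationary rational arrival processes of every large order $n$ with index $O(\log^7 n/n^4)$. This is optimal up to logarithmic factors among processes whose negative autocovariances have a bounded second moment in the lag. The new processes stay on schedule for $\Theta(n^4/\log^7 n)$ periods. With no assumption on the correlations, we show that no stationary rational arrival process of order $n$ does so for more than $O(n^{18})$ periods.
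\end{abstract}

\section{Introduction}\label{sec:intro}
Deterministic delays are often repeated, as with periodic arrivals, inspections or payment dates. A finite-dimensional substitute for such a schedule must control the error accumulated over many periods. For stationary interarrival times with mean $\mu$ and partial sums $S_k$, this error is measured by the index of dispersion for intervals, $\IDI=\lim_k\Var(S_k)/(k\mu^2)$, which is also the variability parameter of heavy-traffic queueing approximations \cite{sriram1986}. For a renewal process it equals the squared coefficient of variation (SCV) of one interval. Phase-type (PH) intervals of order $n$ have $\SCV\ge1/n$ \cite{aldous1987}. Matrix-exponential (ME) intervals do better, as was first seen numerically; see \cite{horvath2020}. Battagliola and Peralta proved this with an explicit family attaining $\Theta(\log^3n/n^2)$ \cite{bp2026a}, and later reached $(1+o(1))/n^2$ \cite{bp2026b}. No ME renewal process improves on the order $n^{-2}$, and correlation is of no help to a Markovian arrival process (MAP); see Proposition~\ref{prop:barriers}. There remain the rational arrival processes (RAPs) of Asmussen and Bladt \cite{asmussen1999}, which allow both ME intervals and correlation. They are known to be more general than MAPs even when their densities are strictly positive \cite{peralta2026}, but we know of no earlier RAP family with $\IDI=o(n^{-2})$.

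We construct such a family, the jittered harmonic RAPs (JH-RAPs), with $\IDI=O(\log^7n/n^4)$. Up to logarithms, an index $\eta$ is therefore reached at order $\eta^{-1/4}$, compared with $\eta^{-1/2}$ for ME renewal processes and $\eta^{-1}$ for MAPs. We start from a damped trigonometric polynomial that is too concentrated to be nonnegative, and then displace every arrival epoch by an independent Gaussian jitter. The jitter telescopes, so it does not contribute to the index. The main work is to prove that it makes all joint densities nonnegative. In the other direction, every stationary RAP of order $n$ satisfies
\[
  \IDI\,(\IDI+4\Gamma)\ge\frac1{16n^4}
\]
whenever the second moment $\Gamma$ of its negative autocovariances, defined in \eqref{eq:descriptors}, is finite. Under a constraint $\Gamma\le\kappa$ with $n^{-2}\le\kappa\le1$, JH-RAPs meet this bound up to logarithmic factors (Theorem~\ref{thm:main}). Without a constraint on $\Gamma$ we do not prove that the exponent $4$ is optimal. We do prove that the number of periods for which a stationary RAP stays on schedule is at most polynomial in its order (Theorem~\ref{thm:horizon}).

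The logarithmic damping and the decomposition into periods come from \cite{bp2026a}. The fourth power comes from the Kalman filter for a diffusing phase observed in noise. A related phase-estimation argument underlies the fourth-power law for laser coherence of Baker et al.\ \cite{baker2021}. A quantum model with $d$ levels has linear dimension $d^2$, however, so a fourth power of $d$ is only a square of that dimension. Our constants are large, and the results concern the asymptotic capacity of the RAP class rather than computation at moderate orders.

All constants implied by $O$, $\Theta$ and $\asymp$ are absolute, and $o(1)$ refers to $n\to\infty$. Logarithms are natural.

\section{The rational arrival framework}\label{sec:background}

A probability density belongs to $\ME(n)$ if it has the form $\bm a\,\e^{Ct}\bm b$, where $C$ is a real $n\times n$ matrix whose eigenvalues have negative real parts. A stationary sequence $(T_j)_{j\in\Z}$ of interarrival times belongs to $\RAP(n)$ if, for such a matrix $C$ and a real matrix $D$ with $(C+D)\bm1=\bm0$, the vector $(T_1,\dots,T_k)$ has density
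\begin{equation}\label{eq:rap}
  \bfalp\,\e^{Ct_1}D\,\e^{Ct_2}D\cdots\e^{Ct_k}D\,\bm1,\qquad t_1,\dots,t_k\ge0,
\end{equation}
for every $k$. Stationarity is thus part of our definition. The subclass $\MAP(n)$ has a probability vector $\bfalp$, a sub-intensity matrix $C$ and $D\ge0$. Renewal processes arise when $D$ has rank one. Adding unused coordinates shows that all these classes increase with $n$.

Write $\mu=\E[T_0]$, $\gamma_k=\Cov(T_0,T_k)/\mu^2$ and $S_k=T_1+\dots+T_k$. We use three scale-invariant descriptors:
\begin{equation}\label{eq:descriptors}
\begin{gathered}
  \IDI:=\liminf_{k\to\infty}\frac{\Var(S_k)}{k\mu^2},\qquad
  \Gamma:=\sum_{k\ge1}k^2\max(-\gamma_k,0),\\
  k^*:=\sup\{k\ge0:\Var(S_j)\le\mu^2\text{ for all }j\le k\}.
\end{gathered}
\end{equation}
The \emph{horizon} $k^*$ counts the arrivals before the standard deviation of the accumulated error exceeds one period.

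\begin{lemma}[Single-interval bounds]\label{lem:me}
If $T$ has density $f\in\ME(n)$, then $\SCV(T)\ge1/(4n^2)$, and $tf(t)\le n$ for all $t>0$.
\end{lemma}
\begin{proof}
Write $\E[\e^{\ii yT}]=p(\ii y)/q(\ii y)$ with real polynomials such that $\deg p<\deg q=n$. Its real part has the sign of $\re(p(\ii y)q(-\ii y))$. This is a nonzero even polynomial of degree at most $2n-2$, so it has at most $n-1$ positive zeros. It cannot alternate strictly in sign at the points $y_j=j\pi/\E[T]$, $0\le j\le n$. Hence, for some $1\le j\le n$,
\[
  \E\bigl[\cos\bigl(y_j(T-\E[T])\bigr)\bigr]=(-1)^j\re\E[\e^{\ii y_jT}]\le0 .
\]
Since $\cos x\ge(\pi^2/4-x^2)/\pi$ on $\R$, we get $y_j^2\Var(T)\ge\pi^2/4$, which proves the first bound.

The symmetric operator on $L^2(0,\infty)$ with kernel $f(s+u)$ has rank at most $n$, and norm at most $1$ by the Schur test. Thus $f(s+u)=\sum_i\lambda_ie_i(s)e_i(u)$ with at most $n$ terms, $|\lambda_i|\le1$, and continuous orthonormal $e_i$. It follows that $tf(t)=\sum_i\lambda_i\int_0^te_i(s)e_i(t-s)\,\dd s\le n$.
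\end{proof}

The next result records the two barriers that we shall cross. Its Markovian part is known in the language of classical clocks \cite{woods2022}.

\begin{proposition}[Markovian and renewal barriers]\label{prop:barriers}
For every $k$, a process in $\MAP(n)$ has $\Var(S_k)\ge k\mu^2/n$, and a renewal process with $\ME(n)$ intervals has $\Var(S_k)\ge k\mu^2/(4n^2)$.
\end{proposition}
\begin{proof}
For a MAP, let $\mathcal F$ be generated by the phases just after the arrivals. Given $\mathcal F$, the intervals are independent. Each is the absorption time of a chain conditioned on its exit, and so lies in $\PH(n)$. The Aldous--Shepp bound gives $\Var(S_k)\ge\sum_{j=1}^k\E[\E[T_j\mid\mathcal F]^2]/n\ge k\mu^2/n$. The renewal case follows from Lemma~\ref{lem:me}.
\end{proof}

\section{The JH-RAP family}\label{sec:family}

In this section $n=2N+1$ is odd and larger than an absolute constant. Set
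\begin{equation}\label{eq:params}
  \beta:=5\log n,\quad \varepsilon:=n^{-10},\quad \zeta:=n^{-50},\quad
  a:=\frac{9\log n}{n},\quad \delta:=40a\sqrt{\log n}.
\end{equation}
The only free parameter is the jitter variance $\sigma^2$, which determines a drift variance $v$:
\begin{equation}\label{eq:sigma}
  0<\sigma^2\le\frac1{4000\log n},\qquad v:=\frac{\delta^4}{\delta^2+\sigma^2}.
\end{equation}
Note that $\delta^4\le v\le\delta^2$. All estimates below are uniform in $\sigma$. The basic kernel is the trigonometric polynomial
\begin{equation}\label{eq:W}
  W(x):=(1+\varepsilon)^2\e^{-\zeta}+2\sum_{\ell=1}^N\exp\bigl(-2\pi^2v\ell^2-\zeta\cosh(4\pi a\ell)\bigr)\cos(2\pi\ell x).
\end{equation}
After normalization, $\e^{-\beta t}W(t-\frac12)$ has mean close to $\frac12$ and variance close to $v$. When $v$ is much smaller than $n^{-2}$, Lemma~\ref{lem:me} shows that it cannot be a density. We therefore take independent $N(0,\sigma^2)$ variables $\xi_0,\xi_1,\dots$ and consider the weights
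\begin{equation}\label{eq:weights}
  \e^{-\beta(t_1+\dots+t_k)}\,\E\Bigl[\prod_{j=1}^kW\bigl(t_j-\tfrac12+\xi_{j-1}-\xi_j\bigr)\Bigr].
\end{equation}

The choice of $v$ has the following meaning. If a phase diffuses with variance $v$ per step and is observed with noise variance $\sigma^2$, then $\delta^2$ is the steady-state prediction variance of its Kalman filter. No sequence of observations resolves the phase much below the scale $\delta$, which is far larger than $1/n$. This suggests that frequencies above $N$ can be removed. The difficulty is that they are removed at every step, along arbitrarily long and atypical sequences. The factor $\exp(-\zeta\cosh(4\pi a\ell))$ is chosen to make this stable.

Let $\T=\R/\Z$, and let $g_u$ be the periodization of the centered Gaussian density with variance $u$. Let $K$ be convolution on $\T$ with $g_{v/2}+\varepsilon$, and put
\[
  B_\theta f:=K\bigl(g_{\sigma^2}(\cdot-\theta)\,Kf\bigr),\qquad\theta\in\R .
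\]
Since $\varepsilon\le g_{v/2}+\varepsilon\le2+(\pi v)^{-1/2}\le n^2$, the operator $B_\theta$ has a symmetric kernel $b_\theta$ with
\begin{equation}\label{eq:kernelbounds}
  n^{-20}\le b_\theta(x,x')\le n^4 .
\end{equation}
Call a function \emph{admissible} if it equals $B_{\theta_1}\cdots B_{\theta_j}1$ for some $j\ge1$ and some real $\theta_1,\dots,\theta_j$.

\begin{lemma}[Uniform analyticity]\label{lem:analytic}
Every admissible $w$ extends to an entire function, and for all real $x$,
\[
  |w(x+\ii y)|\le2w(x)\quad(|y|\le2a),\qquad
  |w(x+\ii y)-w(x)|\le\tfrac12w(x)\quad(|y|\le a).
\]
\end{lemma}
\begin{proof}
Let $\mathcal G(u)$ be the cone of convolutions of the $N(0,u)$ density with locally finite $1$-periodic positive measures on $\R$. These cones contain the positive constants and decrease as $u$ increases. The operator $K$ maps $\mathcal G(u)$ into $\mathcal G(u+v/2)$. A product of Gaussian densities with variances $\delta^2$ and $\sigma^2$ is a positive multiple of one with variance $\delta^2\sigma^2/(\delta^2+\sigma^2)=\delta^2-v$. Hence multiplication by $g_{\sigma^2}(\cdot-\theta)$ maps $\mathcal G(\delta^2)$ into $\mathcal G(\delta^2-v)$. Consequently every $B_\theta$ preserves $\mathcal G(\delta^2-v/2)$, which is contained in $\mathcal G(\delta^2/2)$. We may thus write
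\[
  w(x)=\frac1{\sqrt\pi\,\delta}\int_\R\e^{-(x-u)^2/\delta^2}\,\nu(\dd u),
\]
where $\nu$ is periodic with mass $\int_\T w$ per period. Also $w=Kf$ for some $f\ge0$, so $w\ge\frac\varepsilon2\int_\T w$.

Fix $x$, and let $U$ have law proportional to $\e^{-(x-u)^2/\delta^2}\nu(\dd u)$. Then
\[
  \E\bigl[\e^{(x-U)^2/(2\delta^2)}\bigr]
  \le\frac{(1+\sqrt{2\pi}\,\delta)\int_\T w}{\sqrt\pi\,\delta\,w(x)}\le\frac2{\varepsilon\delta}\le n^{11},
\]
and Jensen's inequality gives $\E[(x-U)^2]\le22\delta^2\log n$. Moreover,
\[
  \frac{w(x+\ii y)}{w(x)}=\e^{y^2/\delta^2}\,\E\bigl[\e^{-2\ii y(x-U)/\delta^2}\bigr].
\]
The first factor is $1+o(1)$ for $|y|\le2a$. The second has modulus at most $1$, and for $|y|\le a$ it differs from $1$ by at most $2a\sqrt{22\log n}/\delta<1/4$.
\end{proof}

Let $M$ multiply the $\ell$-th Fourier coefficient by $\exp(-\zeta\cosh(4\pi a\ell))$ if $|\ell|\le N$, and by $0$ otherwise. Convolution with $W$ is then the operator $KMK$.

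\begin{lemma}[Stable truncation]\label{lem:stable}
Let $w$ and $\tilde w$ be admissible, and put $\|f\|^2=\int_\T f^2\tilde w/w$ for real $f$. Then
\[
  \|Mf\|\le(1+\zeta)\|f\|\qquad\text{and}\qquad\|Mw-w\|\le3\zeta\|w\| .
\]
\end{lemma}
\begin{proof}
Put $\rho=\tilde w/w$. By Lemma~\ref{lem:analytic}, $\rho$ is analytic near the strip $|\im x|\le a$, and $|\arg\rho|\le\pi/3$ on that strip. Let $V$ be the Fourier multiplier with symbol $\cosh(4\pi a\ell)$. For a real entire periodic function $f$ we have $Vf(x)=\re f(x+2\ii a)$. Moving the contour down by $a$ gives
\begin{equation}\label{eq:accretive}
  \int_\T\rho f\,Vf=\re\int_\T\rho(x)f(x)f(x+2\ii a)\,\dd x
  =\int_\T\re\rho(x-\ii a)\,|f(x+\ii a)|^2\,\dd x\ge0 .
\end{equation}
Thus $\|\e^{-tV}f\|$ is nonincreasing in $t\ge0$ for trigonometric polynomials $f$, and by density $\e^{-tV}$ is a contraction for $\|\cdot\|$. Lemma~\ref{lem:analytic} also gives $|Vw|\le2w$, so
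\[
  \|\e^{-\zeta V}w-w\|\le\int_0^\zeta\|\e^{-tV}Vw\|\,\dd t\le2\zeta\|w\|.
\]
For $|\ell|>N$ we have $4\pi a|\ell|\ge2\pi an\ge56\log n$. Hence $M-\e^{-\zeta V}$ has norm at most $\exp(-n^6/2)$ on unweighted $L^2(\T)$. By \eqref{eq:kernelbounds}, $\sup\rho/\inf\rho\le n^{48}$ on $\T$, so its weighted norm is at most $n^{24}\exp(-n^6/2)\le\zeta$. Both claims follow.
\end{proof}

We now prove that the weights \eqref{eq:weights} are positive. Invariant second-order cones are a familiar certificate of positivity for linear systems \cite{grussler2021}. Here the cone changes at each step and depends on the entire sequence of arguments.

\begin{theorem}[Positivity]\label{thm:positive}
For all $k\ge1$ and $x_1,\dots,x_k\in\R$, we have $\E\bigl[\prod_{j=1}^kW(x_j+\xi_{j-1}-\xi_j)\bigr]>0$.
\end{theorem}
\begin{proof}
Put $\theta_0=0$, $\theta_j=x_1+\dots+x_j$ and $B_j=B_{\theta_j}$. The variables $\theta_j-\xi_j$ modulo $1$ are independent with densities $g_{\sigma^2}(\cdot-\theta_j)$, and $K1=1+\varepsilon$. The expectation therefore equals
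\begin{equation}\label{eq:product}
  (1+\varepsilon)^{-2}\int_\T B_kMB_{k-1}\cdots MB_01 .
\end{equation}
For $1\le j\le k$ consider the admissible functions $w_j=B_{j-1}\cdots B_01$ and $\tilde w_j=B_j\cdots B_k1$. By symmetry of the kernels, $Z=\int_\T w_j\tilde w_j>0$ does not depend on $j$. Define
\[
  \langle f,h\rangle_j:=\frac1Z\int_\T fh\,\frac{\tilde w_j}{w_j},\qquad \pi_j:=\frac{w_j\tilde w_j}{Z}.
\]
Then $\|w_j\|_j=1$, and $\pi_j$ is a probability density.

Let $j<k$. We have $B_jw_j=w_{j+1}$ and $\langle B_jf,w_{j+1}\rangle_{j+1}=\langle f,w_j\rangle_j$. We claim that
\begin{equation}\label{eq:gap}
  \|B_jf\|_{j+1}\le(1-n^{-48})\|f\|_j\qquad\text{if }\langle f,w_j\rangle_j=0 .
\end{equation}
The density $p(x,x')=w_j(x)b_{\theta_j}(x,x')\tilde w_{j+1}(x')/Z$ has marginals $\pi_j$ and $\pi_{j+1}$. By \eqref{eq:kernelbounds},
\[
  \frac{p(x,x')}{\pi_j(x)\pi_{j+1}(x')}=\frac{b_{\theta_j}(x,x')\,Z}{\tilde w_j(x)\,w_{j+1}(x')}
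  \ge\frac{n^{-20}\cdot n^{-20}\int w_j\int\tilde w_{j+1}}{n^4\int\tilde w_{j+1}\cdot n^4\int w_j}=n^{-48}.
\]
Now $\langle B_jf,h\rangle_{j+1}=\iint(f/w_j)(x)\,(h/w_{j+1})(x')\,p(x,x')\,\dd x\,\dd x'$. If $\langle f,w_j\rangle_j=0$, we may replace $p$ here by $p-n^{-48}\pi_j\otimes\pi_{j+1}$. This function is nonnegative, and its marginals are $1-n^{-48}$ times those of $p$. The Cauchy--Schwarz inequality gives \eqref{eq:gap}.

Next, $M$ is symmetric on unweighted $L^2(\T)$. Lemma~\ref{lem:stable}, with the roles of $w_j$ and $\tilde w_j$ exchanged, yields for $1\le j\le k$
\begin{equation}\label{eq:adjoint}
  |\langle Mf-f,w_j\rangle_j|=\frac1Z\Bigl|\int_\T f\,(M\tilde w_j-\tilde w_j)\Bigr|\le3\zeta\|f\|_j .
\end{equation}
Let $\mathcal C_j$ consist of the functions $f=cw_j+f^\perp$ with $c>0$, $\langle f^\perp,w_j\rangle_j=0$ and $\|f^\perp\|_j\le c$. For such $f$, decompose $Mf=c'w_j+h^\perp$ orthogonally. By \eqref{eq:adjoint} and Lemma~\ref{lem:stable},
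\[
  c'\ge(1-6\zeta)c>0,\qquad \|h^\perp\|_j\le3\zeta c+(1+\zeta)c=(1+4\zeta)c .
\]
Since $(1-n^{-48})(1+4\zeta)\le1-6\zeta$, estimate \eqref{eq:gap} shows that $B_jM$ maps $\mathcal C_j$ into $\mathcal C_{j+1}$ for $j<k$. Start from $f_1=w_1\in\mathcal C_1$ and set $f_{j+1}=B_jMf_j$. Then $f_k\in\mathcal C_k$, and the integral in \eqref{eq:product} equals $Z\langle Mf_k,w_k\rangle_k>0$.
\end{proof}

It remains to normalize the weights. On the $L^2$ space of the law $N(0,\sigma^2)$, let $A(t)$ be the integral operator with kernel $\e^{-\beta t}W(t-\frac12+\xi-\xi')$. Then \eqref{eq:weights} equals $\langle1,A(t_1)\cdots A(t_k)1\rangle$. Norms in the rest of this section are operator norms on that space. The next lemma is an operator version of the geometric cell decomposition in \cite{bp2026a}.

\begin{lemma}[Cell decomposition]\label{lem:cell}
Let $z$ be complex with $|z|\le1$, and put $s=\beta+z$. Let $\Pi_z$ be the rank-one idempotent with kernel $\e^{s(\xi-\xi')}$. Then $\|\Pi_z\|\le n^{1/50}$ and
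\[
  \int_0^\infty\e^{-zt}A(t)\,\dd t=\Lambda(z)(\Pi_z+E_z),\qquad
  \Lambda(z):=\frac{\e^{-s/2+vs^2/2}}{1-\e^{-s}},\qquad\|E_z\|=O(n^{-7}).
\]
\end{lemma}
\begin{proof}
We have $\|\Pi_z\|=\exp(2\sigma^2(\re s)^2)$, so the first bound follows from \eqref{eq:sigma}. Let $\psi$ be the function on $\R$ with Fourier transform $\exp(-v\omega^2/2-\zeta\cosh(2a\omega))$. On the strip $|\im\omega|\le1/(2a)$ we have $\re\cosh(2a\omega)\ge0$. Since $v/a^2=O(\log n)$ and $v\ge n^{-4}$, shifting the inversion contour gives
\[
  |\psi(x)|\le n^{O(1)}\e^{-|x|/(2a)}.
\]
By Poisson summation, $W(x)=\sum_{j\in\Z}\psi(x-j)+O(\varepsilon)$ uniformly in $x$. The error accounts for the modified constant term in \eqref{eq:W} and for the omitted frequencies.

Put $d=\xi'-\xi$, and first suppose $|d|\le1/4$. The centers $c_j=j+\frac12+d$ satisfy $c_j\ge1/4$ for $j\ge0$ and $c_j\le-1/4$ for $j<0$. Replace $\int_0^\infty\e^{-st}\psi(t-c_j)\,\dd t$ by the integral over $\R$ if $j\ge0$, and by $0$ if $j<0$. As $|s|\le1/(4a)$, the total error is at most $n^{O(1)}\e^{-1/(8a)}=O(\varepsilon)$. The integral over $\R$ equals $\exp(-sc_j+vs^2/2-\zeta\cos(2as))$. Summing the geometric series, we obtain
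\[
  \int_0^\infty\e^{-st}W(t-\tfrac12-d)\,\dd t=\Lambda(z)\e^{-sd}+O(\varepsilon).
\]
For $|d|>1/4$ the same formula holds with error $O(n+\e^{|s||d|})$, because $|W|\le2n$. Now $d\sim N(0,2\sigma^2)$, so
\[
  \Prob(|d|>1/4)\le2\e^{-1/(64\sigma^2)}\le2n^{-62},\qquad
  \E[\e^{4|s||d|}]\le2\e^{16|s|^2\sigma^2}\le n .
\]
By the Cauchy--Schwarz inequality, this region contributes $O(n^{-14})$ to the Hilbert--Schmidt norm of the error. The total error is $O(n^{-10})$, and $|\Lambda(z)|\asymp n^{-5/2}$.
\end{proof}

The resolvent of $\Pi_0$ has norm $O(n^{1/50})$ on the circle of radius $1/2$ about $1$. A Neumann series shows that $\Pi_0+E_0$ has a single, simple eigenvalue $\lambda$ inside this circle, with a rank-one spectral projection $\Pi$. Both are real, and $|\lambda-1|+\|\Pi-\Pi_0\|=O(n^{-13/2})$. Putting $\hat A(t)=A(t)/(\lambda\Lambda(0))$, we get
\begin{equation}\label{eq:Q}
  Q:=\int_0^\infty\hat A(t)\,\dd t=\Pi+R,\qquad\Pi R=R\Pi=0,\qquad\|R\|=O(n^{-6}).
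\end{equation}

\begin{definition}[JH-RAP]\label{def:family}
The jittered harmonic RAP of order $n$ and jitter $\sigma$ is the sequence of interarrival times with joint densities
\[
  p_k(t_1,\dots,t_k):=\tr\bigl(\Pi\,\hat A(t_1)\cdots\hat A(t_k)\bigr),\qquad k\ge1 .
\]
\end{definition}

\begin{proposition}[Validity and order]\label{prop:order}
The functions $p_k$ are the joint densities of a process in $\RAP(n)$.
\end{proposition}
\begin{proof}
Since $\Pi$ has rank one, $\Pi X\Pi=\tr(\Pi X)\Pi$ for every bounded $X$. By \eqref{eq:Q}, $Q^m\to\Pi$. Theorem~\ref{thm:positive} therefore gives
\[
  p_k(t_1,\dots,t_k)\,\langle1,\Pi1\rangle=\lim_{m\to\infty}\langle1,Q^m\hat A(t_1)\cdots\hat A(t_k)Q^m1\rangle\ge0 .
\]
As $\langle1,\Pi1\rangle=\e^{\beta^2\sigma^2}+o(1)>0$, it follows that $p_k\ge0$. Because $\Pi Q=Q\Pi=\Pi$, integrating $p_k$ over its first or last argument gives $p_{k-1}$, where $p_0=\tr\Pi=1$. So the $p_k$ define a stationary sequence.

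The operators $\hat A(t)$ and $\Pi$ take values in the trigonometric polynomials of degree at most $N$, a real space of dimension $n$. On this space $\hat A(t)=\e^{Ct}D$, with $C=\frac{\dd}{\dd\xi}-\beta$ and $D=\hat A(0)$. The eigenvalues of $C$ are $-\beta+2\pi\ii\ell$ for $|\ell|\le N$. Choose a basis in which $\bm1$ spans the range of $\Pi$, so that $\Pi=\bm1\bfalp$ on this space. Then $p_k$ has the form \eqref{eq:rap}, and $Q\bm1=\bm1$ reads $(C+D)\bm1=\bm0$.
\end{proof}

\begin{theorem}[Moments]\label{thm:moments}
The JH-RAP has $\mu=\frac12+o(1)$ and $\Gamma=(4+o(1))\sigma^2+O(n^{-5})$. Uniformly in $k\ge1$,
\begin{equation}\label{eq:varSk}
  \Var(S_k)=2\sigma^2+(1+o(1))\,kv .
\end{equation}
In particular, $\IDI=(4+o(1))v$.
\end{theorem}
\begin{proof}
For $|z|,|z'|\le1$, Gaussian integration gives
\[
  \tr(\Pi_0\Pi_z\Pi_{z'})=\E\bigl[\e^{z\xi_1+(z'-z)\xi_2-z'\xi_0}\bigr]=\e^{\sigma^2(z^2-zz'+z'^2)}.
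\]
Since $\e^{-\beta}=n^{-5}$, we also have $\Lambda(z)/\Lambda(0)=\exp(-(\frac12-\beta v)z+vz^2/2)+O(n^{-5})$. Lemma~\ref{lem:cell} and the estimates for $\lambda$ and $\Pi$ now yield
\[
  \E[\e^{-zT_1-z'T_2}]=\exp\Bigl(-(\tfrac12-\beta v)(z+z')+(\sigma^2+\tfrac v2)(z^2+z'^2)-\sigma^2zz'\Bigr)+O(n^{-5}).
\]
By Cauchy's estimates, up to errors $O(n^{-5})$ we have
\[
  \mu=\tfrac12-\beta v,\qquad\Var(T_1)=2\sigma^2+v,\qquad\Cov(T_1,T_2)=-\sigma^2 .
\]
Cauchy's estimates also show that $Q_1=\int_0^\infty t\hat A(t)\,\dd t$ has norm $O(n^{1/50})$. For $j\ge2$, \eqref{eq:Q} gives
\[
  |\Cov(T_1,T_{j+1})|=|\tr(\Pi Q_1R^{j-1}Q_1)|\le n^{-5(j-1)} .
\]
Summing the covariances gives the formula for $\Gamma$ and $\Var(S_k)=2\sigma^2+kv+O(kn^{-5})$. Since $v\ge n^{-4}$, this is \eqref{eq:varSk}.
\end{proof}

\section{Asymptotics and comparisons}\label{sec:comparison}

We first prove two bounds for general RAPs, and then compare them with Theorem~\ref{thm:moments}. Both use a consequence of \eqref{eq:rap}: given the other intervals in a finite window, any one interval has a density in $\ME(n)$. It therefore cannot be predicted accurately from its neighbors. We turn this into a bound on the index by the idea behind Kolmogorov's interpolation formula \cite{kolmogorov1941}.

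\begin{theorem}[Dispersion--correlation inequality]\label{thm:tradeoff}
Every process in $\RAP(n)$ with $\Gamma<\infty$ satisfies $\IDI\,(\IDI+4\Gamma)\ge1/(16n^4)$.
\end{theorem}
\begin{proof}
We may assume $\IDI<\infty$. We have $\Var(S_k)/(k\mu^2)=\sum_{|j|<k}(1-|j|/k)\gamma_j$, and the negative parts of the $\gamma_j$ are summable. By monotone convergence the positive parts are summable too, and $\IDI=\sum_{j\in\Z}\gamma_j$.

Let $(u_j)$ be a finitely supported real sequence with $u_0=1$. Let $\mathcal F$ be generated by the intervals other than $T_0$ in a window containing its support. Lemma~\ref{lem:me} gives
\[
  \Var\Bigl(\sum_ju_jT_j\Bigr)\ge\E[\Var(T_0\mid\mathcal F)]\ge\frac{\E[\E[T_0\mid\mathcal F]^2]}{4n^2}\ge\frac{\mu^2}{4n^2}.
\]
This extends to summable $(u_j)$ by convergence in $L^2$. On the other hand,
\[
  \frac1{\mu^2}\Var\Bigl(\sum_ju_jT_j\Bigr)
  =\IDI\sum_ju_j^2-\sum_{k\ge1}\gamma_k\sum_j(u_{j+k}-u_j)^2
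  \le\IDI\sum_ju_j^2+\Gamma\sum_j(u_{j+1}-u_j)^2 .
\]
Take $u_j=\bigl(\frac{1-x}{1+x}\bigr)^{|j|}$ with $0<x<1$. The last two sums equal $(1+x^2)/(2x)$ and $2x$, so
\[
  \frac1{4n^2}\le\frac{\IDI}{2x}+\frac x2(\IDI+4\Gamma).
\]
The infimum of the right side over $0<x<1$ is $\sqrt{\IDI\,(\IDI+4\Gamma)}$.
\end{proof}

Theorem~\ref{thm:tradeoff} says little when negative correlation is spread over many time scales. The next bound covers that case as well. We use the sharp Young inequality \cite{beckner1975,brascamp1976} in the form
\[
  \iint f_1(x)f_2(y)f_3(x+y)\,\dd x\,\dd y\le\tfrac{\sqrt3}2\,\|f_1\|_{3/2}\|f_2\|_{3/2}\|f_3\|_{3/2},\qquad f_1,f_2,f_3\ge0 .
\]
Write $h$ for differential entropy and $I$ for mutual information. Take $f_1,f_2,f_3$ to be the densities of real variables $Y$, $Y'$ and $Y+Y'$, each raised to the power $2/3$. As in \cite{carlen2009}, Jensen's inequality gives $h(Y,Y')-\frac23\bigl(h(Y)+h(Y')+h(Y+Y')\bigr)\le\log\frac{\sqrt3}2$ whenever these entropies are finite. Equivalently,
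\begin{equation}\label{eq:young}
  h(Y+Y')\ge h(Y\mid Y')+\tfrac12h(Y'\mid Y)-\tfrac12h(Y)+\tfrac34\log\tfrac43 .
\end{equation}
No independence is required here.

\begin{theorem}[Polynomial horizon]\label{thm:horizon}
Every process in $\RAP(n)$ has $k^*=O(n^{18})$.
\end{theorem}
\begin{proof}
Let $J\ge1$ be an integer with $100\cdot3^J\le k^*$. It suffices to show that $3^J=O(n^{18})$. Keep every hundredth arrival and rescale time to unit mean. Counting arrivals modulo $100$ shows that the new sequence, again denoted $(T_j)$, lies in $\RAP(m)$ with $m=100n$. It has $\Var(S_j)\le10^{-4}$ for $j\le3^J$. Let $X_j$ be $T_j$ plus an independent $N(0,3^{-J})$ variable. This noise makes all entropies below finite.

By \eqref{eq:rap}, the joint density $p$ of two adjacent blocks of intervals is a sum of $m$ products. The conditional expectation operator between the blocks thus has rank at most $m$, and its norm is at most $1$. Its squared Hilbert--Schmidt norm is $\iint p^2/(p_1p_2)$, where $p_1,p_2$ are the marginals, and so this integral is at most $m$. By Jensen's inequality the blocks have mutual information at most $\log m$. Data processing and passage to the infinite past show that the nondecreasing function
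\[
  \iota(c):=I(X_{\le0};X_1,\dots,X_c)
\]
is at most $\log m$. Define
\[
  H(\ell,c):=h(X_1+\dots+X_\ell\mid X_{\le0},X_{\ell+1},\dots,X_{\ell+c}).
\]
For $c'>c$, the chain rule and stationarity give
\begin{equation}\label{eq:context}
  H(\ell,c)-H(\ell,c')\le I(X_{\le\ell};X_{\ell+c+1},\dots,X_{\ell+c'}\mid X_{\ell+1},\dots,X_{\ell+c})=\iota(c')-\iota(c).
\end{equation}

Put $Y=X_1+\dots+X_\ell$ and $Y'=X_{2\ell+1}+\dots+X_{3\ell}$. Let $\mathcal F$ be generated by the $X_j$ with $j\le0$, with $\ell<j\le2\ell$, or with $3\ell<j\le6\ell$. Since conditioning reduces entropy,
\begin{gather*}
  h(Y+Y'\mid\mathcal F)\le H(3\ell,3\ell),\qquad h(Y\mid\mathcal F)\le H(\ell,\ell),\\
  h(Y\mid Y',\mathcal F)\ge H(\ell,5\ell),\qquad h(Y'\mid Y,\mathcal F)\ge H(\ell,3\ell).
\end{gather*}
Apply \eqref{eq:young} conditionally on $\mathcal F$, and then use \eqref{eq:context}:
\[
  H(3\ell,3\ell)\ge H(\ell,\ell)+\tfrac34\log\tfrac43-\bigl(\iota(9\ell)-\iota(\ell)\bigr)-\tfrac12\bigl(\iota(3\ell)-\iota(\ell)\bigr).
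\]
Summing over $\ell=1,3,\dots,3^{J-1}$ yields
\begin{equation}\label{eq:growth}
  H(3^J,3^J)\ge H(1,1)+\tfrac34J\log\tfrac43-\tfrac52\log m .
\end{equation}
The left side is at most $\frac12\log(4\pi\e)$, because $X_1+\dots+X_{3^J}$ has variance at most $2$.

To bound $H(1,1)$ from below, condition on the intervals other than $T_1$ in a finite window. Let $q$ be the conditional probability that $T_1\ge1/2$. Chebyshev's inequality gives $\E[1-q]\le4\cdot10^{-4}$. Condition further on whether $T_1\ge1/2$. If so, Lemma~\ref{lem:me} bounds the density of $T_1$, and hence that of $X_1$, by $2m/q$. If not, the entropy of $X_1$ is still at least that of its Gaussian noise. Letting the window increase, we obtain
\[
  H(1,1)\ge\E\Bigl[-q\log\frac{2m}q-(1-q)\frac{J\log3}2\Bigr]\ge-\log m-2-0.0003J .
\]
Since $\frac34\log\frac43>0.2157$, inequality \eqref{eq:growth} gives $0.2154\,J\le3.5\log m+O(1)$. Finally, $(3.5\log3)/0.2154<18$.
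\end{proof}

\begin{theorem}[Concentration law]\label{thm:main}
For all sufficiently large $n$, there is a process in $\RAP(n)$ with $\Gamma\le1$,
\[
  \IDI=\Theta\!\left(\frac{\log^7n}{n^4}\right)\qquad\text{and}\qquad k^*=\Theta\!\left(\frac{n^4}{\log^7n}\right).
\]
Moreover, uniformly for $n^{-2}\le\kappa\le1$,
\begin{equation}\label{eq:law}
  \frac1{80\,\kappa n^4}\le\inf\bigl\{\IDI:\text{processes in $\RAP(n)$ with }\Gamma\le\kappa\bigr\}=O\!\left(\frac{\log^7n}{\kappa n^4}\right).
\end{equation}
\end{theorem}
\begin{proof}
Use the JH-RAP of order $n$ or $n-1$, whichever is odd. By \eqref{eq:params}, $\delta^4\asymp\log^6n/n^4$. The largest jitter allowed by \eqref{eq:sigma} gives $v\asymp\log^7n/n^4$, and the first assertion follows from Theorem~\ref{thm:moments}. For the upper bound in \eqref{eq:law}, let $\sigma^2$ be the smaller of $\kappa/8$ and the bound in \eqref{eq:sigma}. Theorem~\ref{thm:moments} gives $\Gamma\le\kappa$ and $\IDI\le5\delta^4/\sigma^2$, as required. For the lower bound, either $\IDI\ge\kappa\ge1/(\kappa n^4)$, or $\IDI+4\Gamma\le5\kappa$ and Theorem~\ref{thm:tradeoff} applies.
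\end{proof}

The jitter can also be tuned to a prescribed number of periods.

\begin{corollary}\label{cor:finite}
There is $c>0$ such that, for all large $n$ and $1\le k\le cn^4/\log^8n$, some process in $\RAP(n)$ has
\[
  \max_{j\le k}\frac{\Var(S_j)}{\mu^2}=O\!\left(\frac{\sqrt k\,\log^3n}{n^2}\right).
\]
The same quantity is at least $k/(4n^2)$ for $\ME(n)$ renewal processes and at least $k/n$ in $\MAP(n)$.
\end{corollary}
\begin{proof}
Take $\sigma^2=\delta^2\sqrt k$, which satisfies \eqref{eq:sigma} if $c$ is small. Then \eqref{eq:varSk} gives $\Var(S_j)\le4\delta^2\sqrt k$ for $j\le k$. The comparison is Proposition~\ref{prop:barriers}.
\end{proof}

Table~\ref{tab:comparison} collects the rates. The first row is attained by the Erlang renewal process. The second combines Proposition~\ref{prop:barriers} with the upper bound in \cite{bp2026b}.

\begin{table}[ht]
\centering
\caption{Best attainable regularity of stationary arrival processes of order $n$.}\label{tab:comparison}
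\smallskip
{\small
\begin{tabular}{@{}lll@{}}
\toprule
Class & Least $\IDI$ & Longest horizon $k^*$\\
\midrule
$\MAP(n)$ & $1/n$ & $n$\\
$\ME(n)$ renewal & $\Theta(n^{-2})$ & $\Theta(n^2)$\\
$\RAP(n)$ with $\Gamma\le1$ & $n^{-4+o(1)}$ & at least $n^{4-o(1)}$\\
$\RAP(n)$ & at most $n^{-4+o(1)}$ & between $n^{4-o(1)}$ and $O(n^{18})$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Repeating the most concentrated ME delay is far from the best way to imitate a periodic schedule at large order. Correlation gains nothing in the Markovian class, but in the rational class it lowers the index of dispersion from order $n^{-2}$ to $n^{-4}$, up to logarithms. The gain comes from requiring nonnegativity only of the observed joint densities, while the hidden phase increments are allowed a signed law. When $\Gamma$ is bounded, the exponent $4$ is exact. Two questions remain. The first is whether the logarithms in \eqref{eq:law} can be removed. The second is whether correlations on many time scales can raise the exponent above $4$. Theorem~\ref{thm:horizon} limits their effect on the horizon, but it gives no lower bound on the index for unrestricted RAPs.

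\end{document}
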